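# Byzantine-Robust Distributed Learning: Sharp Rates in High Dimensions with Linear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed learning system should remain accurate when some of its workers lie. We study $m$ workers with $n$ samples each, of which an $\alpha$ fraction are Byzantine, and a $d$-dimensional parameter. Suppose the gradient noise has covariance at most $\sigma^2I$ and $p$-th moment at most $M^p$ for some $p>2$. We give a polynomial-time gradient method, with $O(d)$ communication per worker and round, whose error for well-conditioned strongly convex losses is of order
$$\frac{\sigma\alpha}{\sqrt n}+\sigma\sqrt{\frac d{nm}}+\min\Big\{\sigma\sqrt{\frac\alpha n},\,M\Big(\frac\alpha n\Big)^{1-1/p}\Big\}.$$
The bound has no logarithmic factors, and a lower bound matches all three terms. A general condition number $\kappa$ multiplies only the second term, by $O(\sqrt{\log 2\kappa})$. We also treat convex and non-convex losses. The main new device is a second $d$-dimensional message that cancels the unknown gradient covariance and that a Byzantine worker cannot use to hide.

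## 1 Introduction

When training data are spread over many machines, the master machine cannot check what each worker reports. The Byzantine model allows some workers to send whatever they like. The basic statistical question is how much accuracy this must cost.

Yin, Chen, Ramchandran and Bartlett (2018) posed the question for $m$ workers with $n$ i.i.d. samples each. For strongly convex losses, their main theorem shows that gradient descent with the coordinate-wise median has error of order
$$V\Big(\frac{\alpha}{\sqrt n}+\sqrt{\frac{d\log(nm\widehat LD)}{nm}}+\frac Sn\Big).\tag{1}$$
Here $V^2$ bounds the total variance of the gradient, $S$ its coordinate-wise absolute skewness, $\widehat L$ the smoothness of the sample losses, and $D$ the diameter of the parameter space. Their lower bound is $\alpha/\sqrt n+\sqrt{d/(nm)}$. Since $V$ is typically of order $\sqrt d$, the two differ by that factor, and they left the optimal dependence on $d$ open.

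Later work removes the factor $\sqrt d$ at a price. Zhu et al. (2023) replace $\alpha$ by $\sqrt\alpha$. Tian, Li and Avella Medina (2026) recover linear dependence on $\alpha$ up to logarithms, assuming sub-Gaussian gradients and using the workers' $d\times d$ covariance matrices. We seek one algorithm that meets three objectives:

- **Statistical optimality:** the minimax rate up to a constant, under a finite moment condition.
- **Communication efficiency:** $O(d)$ numbers per worker and round, and logarithmically many rounds.
- **Computational efficiency:** polynomial running time.

### 1.1 Our Contributions

Our results are expressed through
$$\Delta(s):=\frac{\sigma\alpha}{\sqrt n}+\sigma\sqrt{\frac{d+s}{nm}}+\min\Big\{\sigma\sqrt{\frac\alpha n},\,M\Big(\frac\alpha n\Big)^{1-1/p}\Big\}.\tag{2}$$

- **Polynomial-time algorithm.** For $\lambda_F$-strongly convex losses we obtain error $O(\Delta(s)/\lambda_F)$ with probability $1-\delta$, where $s\asymp d\log(2\kappa)+\log(1/\delta)$. The moment assumptions behind (1) are covered by the case $p=3$.
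- **Dimension-free moments.** If computation is unrestricted, the same bound holds when $M$ controls only one-dimensional projections of the noise.
- **Lower bound.** In both settings every algorithm has error $\Omega(\Delta(0)/\lambda_F)$, whatever its communication.

To our knowledge, this is the first algorithm to meet the three objectives, even for mean estimation.

The main difficulty is the unknown covariance. To beat $\sqrt\alpha$, a spectral method needs to know the variance of the normal messages accurately in every direction. For unstructured data, there is evidence that efficient algorithms cannot get around this with a number of points linear in $d$ (Diakonikolas, Kong and Stewart, 2019). We let each worker send a Gaussian vector whose covariance is the *complement* of its local covariance. The outer products of its two messages then add up, in expectation, to nearly a known multiple of the identity. An outer product is positive semidefinite, so lying about the second message cannot conceal a large first message.

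### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices, and $\Pi$ for Euclidean projection. Scalar functions such as $x_+=\max\{x,0\}$ act on symmetric matrices through their eigenvalues. The symbol $\chi$ denotes a standard normal variable. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ and on the margin $\epsilon$ of Section 3.

## 2 Related Work

Su and Xu (2019) brought spectral filtering to Byzantine gradient descent. Under a covariance bound alone, Zhu et al. (2023) obtain the rate $\sigma\sqrt{\alpha/n+d\log(1+nmDL)/(nm)}$ for $L$-smooth sample losses. They show that it is optimal up to the logarithm and ask whether the logarithm can be removed. Our shrinking lattice removes it for bounded condition number. Aliakbarpour et al. (2026) obtain the $\sqrt{\alpha/n}$ dependence for mean estimation with additional corruption inside batches.

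Two recent papers are closest to ours. Tian et al. (2026) combine filtering with a robust aggregate of local covariance matrices. For sub-Gaussian gradients they match the lower bound up to logarithms over a broad range of parameters. They also allow heterogeneous workers, which we do not. Ng, Berrett and Yu (2026) identify the contamination cost $\alpha/\sqrt n+(\alpha/n)^{1-1/p}$, up to polylogarithmic factors, for *univariate* mean estimation with privacy constraints. The form of the contamination terms in (2) is therefore theirs. We attain it without logarithms, in every dimension, and for general losses.

Several of our tools are borrowed. Comparing two estimates of a covariance is central to learning discrete distributions from untrusted batches (Chen, Li and Moitra, 2020; Jain and Orlitsky, 2020), a model due to Qiao and Valiant (2018). Controlling all but $\log(1/\alpha)$ eigendirections and searching the rest exhaustively comes from work on identity-covariance Gaussians (Diakonikolas et al., 2018, 2023). Minsker (2018) proves uniform robust bounds from block means, and Bahmani (2021) estimates means through the empirical characteristic function. Our PAC-Bayes smoothing follows Catoni and Giulini (2017), and the analysis of our pilot estimate follows the minimax argument of Diakonikolas, Kane and Pensia (2020). Gao et al. (2024) query gradients on a fixed grid to avoid smoothness of the sample losses.

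## 3 Problem Setup

Let $\mathcal W\subset\mathbb R^d$ be convex and compact with diameter $D$. Let $F(w)=\mathbb E f(w;z)$ be the population loss and $w^*$ a minimizer of $F$ over $\mathcal W$. Worker $i\in[m]$ holds $n\ge2$ samples $z^{i,1},\dots,z^{i,n}$, and all samples are i.i.d.

A fixed unknown set $\mathcal B$ of at most $\alpha m$ workers is Byzantine, where $0<\alpha\le\frac12-\epsilon$. These workers see all data and all random bits, may collude, and send arbitrary messages. The workers in $\mathcal H=[m]\setminus\mathcal B$ are called normal.

**Assumption 1 (Smoothness).** $F$ is $L_F$-smooth on $\mathbb R^d$, and $\mathbb E\nabla f(w;z)=\nabla F(w)$ on $\mathcal W$.

**Assumption 2 (Covariance).** $\operatorname{Cov}(\nabla f(w;z))\preceq\sigma^2I$ for all $w\in\mathcal W$.

**Assumption 3 (Moments).** For some $p>2$, one of the following holds for all $w\in\mathcal W$:

- (a) $\mathbb E\|\nabla f(w;z)-\nabla F(w)\|^p\le M^p$;
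- (b) $\mathbb E|\langle\nabla f(w;z)-\nabla F(w),u\rangle|^p\le M^p$ for all unit vectors $u$.

Version (a) implies version (b). For isotropic noise, $M$ is typically of order $\sigma\sqrt d$ in (a) and of order $\sigma$ in (b). The sample losses need not be smooth or convex. The algorithm knows $\alpha$ and the parameters in these assumptions.

**Definition 1 (Rounding).** For $h>0$, let $[w]_h$ be the projection onto $\mathcal W$ of the point of $(h/\sqrt d)\mathbb Z^d$ nearest to $w$, with ties broken in a fixed way.

## 4 Robust Distributed Gradient Descent

Before training, the master draws independent vectors $g_1,\dots,g_m\sim N(0,I)$ and sends $g_i$ to worker $i$. For a confidence level $s>0$, define
$$r=\sqrt{\frac{d+s}m},\qquad \tau=\max\Big\{2,\frac{M}{\sigma\sqrt n}\Big(\frac n\alpha\Big)^{1/p}\Big\},\qquad \beta=\max\Big\{\alpha,\frac r\tau\Big\},$$
$$k=\lceil\log(1/\beta)\rceil,\qquad q=4\lceil p/4\rceil,\qquad \omega=\frac1{4q\tau}.$$
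Let $\Lambda_k$ denote the average of the $k$ largest eigenvalues. The constants $c_0$ and $K$ below depend only on $p,\epsilon$ and are fixed in Appendix C.

**Algorithm 1: $\mathsf{Agg}(w,s)$, with Options I and II.**

1. *Messages.* Worker $i$ computes $X_{ij}=\nabla f(w;z^{i,j})$ and
$$A_i=\frac1{2\lfloor n/2\rfloor\sigma^2}\sum_{j\le n/2}(X_{i,2j}-X_{i,2j-1})(X_{i,2j}-X_{i,2j-1})^\top .$$
It sends the two vectors $\bar X_i=\frac1n\sum_jX_{ij}$ and $Z_i=(\tau^2I-A_i)_+^{1/2}g_i$. Byzantine workers send any two vectors.

2. *Pilot.* The master applies the standard filter (Appendix C.2) to $\bar X_1,\dots,\bar X_m$ and obtains $\theta$. If $\beta\tau^2>c_0$, it returns $\theta$. Otherwise it sets
$$\tilde Y_i=\sqrt n(\bar X_i-\theta)/\sigma,\qquad Q_i=\tilde Y_i\tilde Y_i^\top+Z_iZ_i^\top-\tau^2g_ig_i^\top .$$

3. *Weights.* In Option II, or if $k\ge d$, set $U=\mathbb R^d$ and $x_\perp=0$. Otherwise find $a\in[0,1]^m$ that minimizes, to within $\beta^2$, the convex function
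$$J(a)=\Lambda_k\Big(\frac1m\sum_ia_iQ_i\Big)+\frac{K\tau^2}m\sum_i(1-a_i).$$
Let $U$ be the span of the top $k$ eigenvectors of $\sum_ia_iQ_i$, and let $x_\perp=\Pi_{U^\perp}\frac1m\sum_ia_i\tilde Y_i$.

4. *Remaining directions.* For a unit vector $u$, let $\hat\phi_u(t)=\frac1m\sum_i\exp(\mathrm it\langle\tilde Y_i,u\rangle)$ and, with the principal argument,
$$\hat\ell(u)=\frac1\omega\sum_{l=1}^q\frac{(-1)^{l-1}}l\binom ql\arg\hat\phi_u(l\omega).$$
Let $x_U\in U$ minimize $\max_u|\langle x_U,u\rangle-\hat\ell(u)|$, where $u$ ranges over a $\frac12$-net of the unit sphere of $U$.

5. Return $\theta+\sigma(x_\perp+x_U)/\sqrt n$.

**Algorithm 2.** Start from $w^0\in\mathcal W$. For $t=0,\dots,T-1$, set
$$w^{t+1}=\Pi_{\mathcal W}\big(w^t-L_F^{-1}\,\mathsf{Agg}([w^t]_{h_t},s_t)\big).$$

For a normal worker, $Q_i$ has mean close to zero whatever the covariance is. For every worker, $Q_i\succeq\tilde Y_i\tilde Y_i^\top-\tau^2g_ig_i^\top$, and the worker has no control over $g_i$. Subtracting $\tau^2g_ig_i^\top$ instead of its mean lowers the fluctuations of $Q_i$ from order $\tau^2$ to order $\tau$. This keeps $M$ out of the second term of (2).

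Option I runs in time polynomial in $n,m,d$ and the message length. Step 3 is a semidefinite program. Step 4 is a linear program with $e^{O(k)}$ constraints, and this number is polynomial in $m$ because $\beta\tau^2\le1$ forces $\beta\ge r^2\ge1/m$. Option II takes time exponential in $d$.

### 4.1 Guarantees

Throughout this subsection, Assumptions 1 and 2 hold. We use Option I under Assumption 3(a) and Option II under Assumption 3(b). We fix $\delta\in(0,1)$, and $C_*$ is a constant depending only on $p,\epsilon$.

**Strongly Convex Losses.** Suppose $F$ is $\lambda_F$-strongly convex, and let $\kappa=L_F/\lambda_F$. We shrink the lattice as the iterates converge:
$$s_t=d\log(10\kappa)+\log\frac{(T-t+1)^2}\delta,\qquad h_t=\frac{\rho_t}\kappa,$$
$$\rho_0=D,\qquad\rho_{t+1}=\Big(1-\frac1{2\kappa}\Big)\rho_t+\frac{C_*\Delta(s_t)}{L_F}.$$

**Theorem 1.** *If $m\ge C_*(d+s_0)$, then with probability at least $1-\delta$,*
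$$\|w^T-w^*\|\le\Big(1-\frac1{2\kappa}\Big)^TD+\frac{2C_*}{\lambda_F}\,\Delta\Big((d+2)\log(10\kappa)+\log\frac1\delta\Big).$$

The proof is in Appendix A. The second term dominates after $2\kappa\log(\lambda_FD/\Delta(0))$ rounds. If $n^{p/2-1}\ge(M/\sigma)^p/\alpha$, the last term of (2) is at most the first. For constant $\kappa$ and $\delta$, the error is then of order $(\sigma/\lambda_F)(\alpha/\sqrt n+\sqrt{d/(nm)})$, which is exactly the lower bound of Yin et al. (2018).

**Non-strongly Convex Losses.** For the next two theorems take
$$h_t=h=\frac{\sigma}{L_F\sqrt{nm}},\qquad s_t=s=d\log\Big(5+\frac{5D}h\Big)+\log\frac1\delta .$$
Assume $m\ge C_*(d+s)$ and write $\Delta'=(C_*+1)\Delta(s)$.

**Theorem 2.** *If $F$ is convex, then with probability at least $1-\delta$,*
$$F\Big(\frac1T\sum_{t=1}^Tw^t\Big)-F(w^*)\le\frac{L_FD^2}{2T}+D\Delta'.$$

**Non-convex Losses.** Let $G(w)=L_F\big(w-\Pi_{\mathcal W}(w-\nabla F(w)/L_F)\big)$. This equals $\nabla F(w)$ when the projection is inactive.

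**Theorem 3.** *With probability at least $1-\delta$,*
$$\min_{t<T}\|G(w^t)\|\le2\sqrt{L_F(F(w^0)-F(w^*))/T}+3\Delta'.$$

Both theorems are proved in Appendix B.

### 4.2 Comparisons

By Minkowski's inequality, the variance and skewness assumptions behind (1) imply Assumptions 2 and 3(a) with $\sigma\le V$, $p=3$ and $M=S^{1/3}V$. Moreover,
$$S^{1/3}V\Big(\frac\alpha n\Big)^{2/3}=V\Big(\frac\alpha{\sqrt n}\Big)^{2/3}\Big(\frac Sn\Big)^{1/3}\le V\Big(\frac\alpha{\sqrt n}+\frac Sn\Big).$$
The full form of (1) includes a term of order $1/(nm)$, so it improves on the trivial bound $D$ only if $\kappa\le nm\widehat LD$. Hence the rate in Theorem 1 is never worse than (1), up to a constant. It replaces $V$ by $\sigma$ in the first two terms, and its third term vanishes as $\alpha\to0$.

| | Error for $\sigma=1$, $V\asymp M\asymp\sqrt d$, constant $S,\kappa,\lambda_F$ | Noise | Local statistics used |
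|---|---|---|---|
| Yin et al. (2018), median | $\widetilde O\big(\frac{\alpha\sqrt d}{\sqrt n}+\frac d{\sqrt{nm}}+\frac{\sqrt d}n\big)$ | third moments | one vector |
| Zhu et al. (2023) | $\widetilde O\big(\sqrt{\frac\alpha n}+\sqrt{\frac d{nm}}\big)$ | covariance | one vector |
| Tian et al. (2026) | $\widetilde O\big(\frac\alpha{\sqrt n}+\sqrt{\frac d{nm}}\big)$ over a range of parameters | sub-Gaussian | vector and covariance matrix |
| Theorem 1, Option I | $O(\Delta(0))$, optimal for all $n\ge2$ | any $p>2$ moments | two vectors |

Here $\widetilde O$ hides logarithms. As an example, take $p=6$, $\alpha=1/d$, $n=d^2$ and $m=d^3$. The first two rows give $d^{-3/2}$, the third does not cover heavy tails, and Theorem 1 gives $d^{-2}$. The median retains practical advantages: it is much cheaper and needs no knowledge of $\alpha$, $\sigma$ or $M$.

## 5 Lower Bound

Consider $f(w;z)=\frac{\lambda_F}2\|w\|^2-\langle z,w\rangle$ on the ball of radius $\sigma\sqrt d/\lambda_F$ about the origin.

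**Theorem 4.** *Let $M\ge\sigma\sqrt d$ under Assumption 3(a), or $M\ge\sigma$ under Assumption 3(b). For every algorithm there are a distribution satisfying the assumptions, a set of at most $\alpha m$ Byzantine workers, and a strategy for them, such that $\|\hat w-w^*\|\gtrsim\Delta(0)/\lambda_F$ with probability at least $1/4$.*

The conditions on $M$ only ensure that the class contains isotropic Gaussians of variance comparable to $\sigma^2$. The proof, in Appendix D, combines standard constructions (Chen, Gao and Ren, 2018; Yin et al., 2018; Ng et al., 2026).

## 6 Conclusions

For well-conditioned strongly convex losses and $m\gtrsim d+\log T$, we have determined the minimax rate of Byzantine-robust learning up to a constant under any moment condition of order $p>2$. Neither polynomial time nor linear communication costs more than a constant factor under Assumption 3(a). Three questions remain open: whether the factor $\sqrt{\log2\kappa}$ is needed, whether Option II has an efficient counterpart, and how to adapt to unknown $\alpha$, $\sigma$ and $M$. We do not claim that Theorems 2 and 3 are optimal.

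# Appendix

## A Proof of Theorem 1

We first bound the error of one aggregation and then control the set of points that can be queried.

**Theorem 5.** *Under the assumptions of Section 4.1, fix $w\in\mathcal W$ and $s>0$ with $m\ge C_*(d+s)$. With probability at least $1-e^{-s}$ over the data and the $g_i$,*
$$\|\mathsf{Agg}(w,s)-\nabla F(w)\|\le C_*\Delta(s)$$
*simultaneously for all Byzantine messages.*

Theorem 5 is proved in Appendix C.

For $w\in\mathcal W$ we have $\|[w]_h-w\|\le h/2$. As $w$ ranges over a ball of radius $\rho$, the lattice cells that it meets lie in a ball of radius $\rho+h$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
$$[w]_h\text{ takes at most }(5+5\rho/h)^d\text{ values.}\tag{3}$$

The sets $\{[w]_{h_t}:\|w-w^*\|\le\rho_t\}$ are deterministic, and by (3) each has at most $(10\kappa)^d$ points. Apply Theorem 5 at level $s_t$ to every point of the $t$-th set. The total failure probability is at most $\delta\sum_{j\ge2}j^{-2}<\delta$. Assume that no failure occurs.

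The function $\frac{L_F}2\|w\|^2-F(w)$ is convex and $(L_F-\lambda_F)$-smooth. So $w\mapsto\Pi_{\mathcal W}(w-\nabla F(w)/L_F)$ is $(1-1/\kappa)$-Lipschitz, and it fixes $w^*$. If $\|w^t-w^*\|\le\rho_t$, then
$$\|w^{t+1}-w^*\|\le\Big(1-\frac1\kappa\Big)\rho_t+\frac{h_t}2+\frac{C_*\Delta(s_t)}{L_F}=\rho_{t+1}.$$
By induction, $\|w^T-w^*\|\le\rho_T$. With $\bar s=d\log(10\kappa)+\log(1/\delta)$,
$$\rho_T\le\Big(1-\frac1{2\kappa}\Big)^TD+\frac{C_*}{L_F}\sum_{j\ge0}\Big(1-\frac1{2\kappa}\Big)^j\Delta\big(\bar s+2\log(j+2)\big).$$
The geometric weights sum to $2\kappa$ and, once normalized, have mean $2\kappa-1$. The last factor is concave in $j$. By Jensen's inequality the sum is at most $2\kappa\Delta(\bar s+2\log(2\kappa+1))$, which proves the theorem. ∎

## B Proofs of Theorems 2 and 3

Apply Theorem 5 to all values of $[w]_h$, using (3) with $\rho=D$. With probability at least $1-\delta$, every aggregated gradient $\hat\mu^t$ satisfies $\|\hat\mu^t-\nabla F(w^t)\|\le C_*\Delta(s)+L_Fh/2\le\Delta'$. The projection step gives
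$$\langle\hat\mu^t,w^{t+1}-w\rangle\le L_F\langle w^t-w^{t+1},w^{t+1}-w\rangle\quad\text{for all }w\in\mathcal W.\tag{4}$$

If $F$ is convex, smoothness and (4) with $w=w^*$ give
$$\begin{aligned}F(w^{t+1})-F(w^*)&\le\langle\nabla F(w^t),w^{t+1}-w^*\rangle+\tfrac{L_F}2\|w^{t+1}-w^t\|^2\\&\le\tfrac{L_F}2\big(\|w^t-w^*\|^2-\|w^{t+1}-w^*\|^2\big)+D\Delta'.\end{aligned}$$
Averaging over $t$ proves Theorem 2.

For Theorem 3, let $v_t=L_F\|w^t-w^{t+1}\|$. Smoothness and (4) with $w=w^t$ give
$$L_F\big(F(w^{t+1})-F(w^t)\big)\le-v_t^2/2+\Delta'v_t\le-v_t^2/4+\Delta'^2 .$$
Summing yields $\min_tv_t^2\le4L_F(F(w^0)-F(w^*))/T+4\Delta'^2$. Projections are nonexpansive, so $\|G(w^t)\|\le v_t+\Delta'$. ∎

## C Proof of Theorem 5

Rescale so that $\sigma=1$. Write $\mu=\nabla F(w)$ and $e^0=\sqrt n(\mu-\theta)$. For $i\in\mathcal H$ let $Y_i^0=\sqrt n(\bar X_i-\mu)$, so that $\tilde Y_i=Y_i^0+e^0$.

The proof intersects $O(1)$ events, none of which depends on the Byzantine messages. We invoke each at level $s+O(1)$, which changes $d+s$ by a constant factor, and say that it holds *with high probability* (w.h.p.). The total failure probability is then at most $e^{-s}$.

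**Lemma 1.** *W.h.p., $\|e^0\|\lesssim\sqrt\alpha+r$.*

**Lemma 2.** *Suppose Assumption 3(b) holds and $\beta\tau^2\le c_0$. W.h.p., $|\hat\ell(u)-\langle e^0,u\rangle|\lesssim\beta\tau$ for all unit vectors $u$.*

**Lemma 3.** *Suppose Assumption 3(a) holds, $\beta\tau^2\le c_0$ and $k<d$. W.h.p., Option I satisfies $\|x_\perp-\Pi_{U^\perp}e^0\|\lesssim\beta\tau$.*

These lemmas imply the theorem. We have $\beta\tau=\max\{\alpha\tau,r\}$ and $\sqrt n\,\Delta(s)\asymp r+\min\{\sqrt\alpha,\alpha\tau\}$.

If $\beta\tau^2>c_0$, then $\sqrt\alpha\le\sqrt\beta\le\beta\tau/\sqrt{c_0}$. So Lemma 1 gives $\|e^0\|\lesssim\sqrt n\,\Delta(s)$.

If $\beta\tau^2\le c_0\le1$, then $\alpha\tau\le\sqrt\alpha$, so $\beta\tau\lesssim\sqrt n\,\Delta(s)$. Comparing $x_U$ with the candidate $\Pi_Ue^0$ and using Lemma 2 gives $|\langle x_U-\Pi_Ue^0,u\rangle|\lesssim\beta\tau$ on the net. Hence $\|x_U-\Pi_Ue^0\|\lesssim\beta\tau$. Lemma 3 handles $U^\perp$. ∎

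In Sections C.3–C.5 we assume $\beta\tau^2\le c_0\le1$, and the implicit constants do not depend on $c_0$. Set $b=\max\{\tau^2,\beta^{-1/2}\}$. Since $q\ge4$,
$$r\le\beta\tau\le\sqrt\beta,\qquad\tau^2\le b\le\frac1\beta,\qquad\frac{1+\beta\tau^{2q}}{b^{q-1}}\le2\beta\tau^2.\tag{5}$$

### C.1 Tools

Let $\mathcal P_j=\{P:0\preceq P\preceq I/j,\ \operatorname{tr}P=1\}$. Then $\Lambda_k(\cdot)=\max_{P\in\mathcal P_k}\langle\cdot,P\rangle$. In Facts 1–3, $\operatorname{avg}$ is the average over $N$ i.i.d. copies. Facts 2 and 3 are standard; see Boucheron et al. (2013).

**Fact 1 (PAC-Bayes).** Let $|f(\gamma,y)|\le B$ and fix a distribution $\nu_0$ for $\gamma$. With probability at least $1-e^{-s}$, for all distributions $\nu$,
$$\mathbb E_{\gamma\sim\nu}\big[\operatorname{avg}f(\gamma,Y_i)-\mathbb E_Yf\big]\le\frac{\mathbb E_\nu\mathbb E_Yf^2}B+\frac{B(\mathrm{KL}(\nu\|\nu_0)+s)}N .$$
This follows from $e^x\le1+x+x^2$ on $[-1,1]$, Markov's inequality and the Donsker–Varadhan formula. If $f\ge0$, the first term on the right is at most $\mathbb E_\nu\mathbb E_Yf$. We use $\nu_P=N(0,P+I/d)$ and $\nu_0=N(0,I/d)$. For $P\in\mathcal P_1$,
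$$\mathrm{KL}(\nu_P\|\nu_0)=\tfrac12\big(d-\log\det(I+dP)\big)\le d/2 .$$

**Fact 2 (Talagrand's inequality with contraction).** Let $Y$ be centered with covariance at most $I$. Let $\phi$ be $t$-Lipschitz with $\phi(0)=0$ and $|\phi|\le B$. With probability at least $1-2e^{-s}$,
$$\sup_{\|u\|\le1}\big|\operatorname{avg}\phi(\langle Y_i,u\rangle)-\mathbb E\phi(\langle Y,u\rangle)\big|\lesssim t\sqrt{(d+s)/N}+Bs/N.$$

**Fact 3 (Bernstein).** Suppose $\mathbb E|x|^l\le l!\,v^2B^{l-2}$ for all integers $l\ge2$. With probability at least $1-2e^{-s}$, we have $|\operatorname{avg}x_i-\mathbb Ex|\lesssim v\sqrt{s/N}+Bs/N$.

**Fact 4 (Matrix Rosenthal; Mackey et al., 2014, Corollary 7.4).** For independent centered symmetric matrices $H_j$ and a positive multiple $l$ of $4$,
$$\mathbb E\operatorname{tr}\Big(\sum_jH_j\Big)^l\le C_l\Big[\operatorname{tr}\Big(\sum_j\mathbb EH_j^2\Big)^{l/2}+\sum_j\mathbb E\operatorname{tr}H_j^l\Big].$$

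**Fact 5 (Gaussian matrices; Halko et al., 2011, Section 10).** Let $\Xi$ be a $d\times j$ standard Gaussian matrix and let $H\succeq0$. Then $\mathbb E\|H^{1/2}\Xi\|\le\sqrt{\operatorname{tr}H}+\sqrt{j\|H\|}$. Also, $\|\Xi\|\le\sqrt d+\sqrt j+\sqrt{2s}$ with probability at least $1-e^{-s}$.

**Fact 6 (Filter; Zhu, Jiao and Steinhardt, 2022; Hopkins et al., 2020, Appendix E).** Let $\eta\le\frac12-\frac\epsilon2$. Suppose $m$ points contain a subset of size at least $(1-\eta)m$ with empirical covariance at most $v^2I$. Given $\eta$ and $v$, a deterministic polynomial-time algorithm returns a point within $O(v\sqrt\eta)$ of the mean of that subset.

### C.2 Proof of Lemma 1

The pilot is the algorithm of Fact 6 with $\eta=\alpha+Cr^2$ and $v^2=C\sigma^2/n$, for a large constant $C$. If $C_*$ is large enough, then $\eta\le\frac12-\frac\epsilon2$. Averages in this proof are over $\mathcal H$.

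Apply Fact 1 with $f=\min\{\langle\gamma,y\rangle^2,r^{-2}\}$ and $B=r^{-2}$. We have $\mathbb E_{\nu_P}\mathbb E_Yf\le2$. Since $\mathbb P(\chi^2\ge1)>0.3$, we also have $\mathbb E_{\nu_P}f\ge0.3\min\{y^\top Py,r^{-2}\}$. By the minimax theorem, w.h.p.,
$$\min_{a\in[0,1]^{\mathcal H}}\Big[\big\|\operatorname{avg}a_iY_i^0Y_i^{0\top}\big\|+r^{-2}\operatorname{avg}(1-a_i)\Big]=\max_{P\in\mathcal P_1}\operatorname{avg}\min\{Y_i^{0\top}PY_i^0,r^{-2}\}\lesssim1 .$$
For a minimizer $a$, let $\mathcal H'=\{i:a_i\ge\frac12\}$. Then $|\mathcal H\setminus\mathcal H'|\lesssim r^2m$ and $\|\sum_{\mathcal H'}Y_i^0Y_i^{0\top}\|\lesssim m$.

Let $\phi$ clip its argument to $[-1/r,1/r]$, so that $|x-\phi(x)|\le rx^2$. By Fact 2, w.h.p. $|\operatorname{avg}\phi(\langle Y_i^0,u\rangle)|\lesssim r$ for all unit $u$. Dropping the terms outside $\mathcal H'$ changes this average by $O(r)$. So does removing $\phi$ from the remaining terms. Hence the mean of $Y_i^0$ over $\mathcal H'$ has norm $O(r)$. Fact 6 applied to $\mathcal H'$ finishes the proof. ∎

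### C.3 Truncation and Proof of Lemma 2

Let $X$ be one sample gradient and suppose Assumption 3(a) holds. Put $\xi^0=(X-\mu)/\sqrt n$. The definition of $\tau$ gives $n\mathbb E\|\xi^0\|^p\le\alpha\tau^p$. Therefore
$$\mathbb P(\|\xi^0\|>\tau)\le\alpha/n,\qquad\mathbb E\big[\|\xi^0\|\,\mathbf 1\{\|\xi^0\|>\tau\}\big]\le\alpha\tau/n .$$
Condition on the event $\|\xi^0\|\le\tau$, which has probability at least $\frac12$. Let $\mu'$ be the conditional mean of $X$, and let $\xi=(X-\mu')/\sqrt n$. Under the conditional law,
$$\sqrt n\|\mu'-\mu\|\le2\alpha\tau,\quad\|\xi\|\le2\tau,\quad\Sigma:=n\mathbb E\xi\xi^\top\preceq2I,\quad n\mathbb E\|\xi\|^l\le2^{l+1}\beta\tau^l\ \ (l\ge p).\tag{6}$$
Under Assumption 3(b), the same statements hold for each scalar variable $\langle X,u\rangle$.

*Proof of Lemma 2.* By Lemma 1 and (5), $\|e^0\|\lesssim\sqrt\beta$. So $\|e^0\|\le1$ if $c_0$ is small. Let $t=l\omega$ with $1\le l\le q$, so that $t\le1/(4\tau)\le1/8$.

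Apply Fact 2 to $\sin(tx)$ and $1-\cos(tx)$. The deviation is $O(r/\tau+r^2)=O(\beta)$. The Byzantine workers change $\hat\phi_u(t)$ by at most $2\alpha$. Thus w.h.p., uniformly in $u$,
$$\hat\phi_u(t)=\exp(\mathrm it\langle e^0,u\rangle)\,\mathbb E\exp(\mathrm it\langle Y^0,u\rangle)+O(\beta).$$

Fix $u$ and truncate $\langle X,u\rangle$ as above. Let $\varphi$ be the characteristic function of the resulting scalar $\xi$. Conditioning all $n$ samples changes the expectation by at most $2\alpha$, and recentering changes it by at most $2t\alpha\tau\le\alpha$.

On $[0,1/8]$ we have $|\varphi(t)-1|\le t^2/n$. So $\log\varphi$ is well defined there, and $|n\log\varphi|\le1/32$. Therefore
$$\hat\phi_u(t)=\exp\big(\mathrm it\langle e^0,u\rangle+n\log\varphi(t)\big)+O(\beta),$$
where the exponent has modulus below $1/4$. For small $c_0$ it follows that
$$\arg\hat\phi_u(t)=t\langle e^0,u\rangle+\psi(t)+O(\beta),\qquad\psi:=n\operatorname{Im}\log\varphi .$$

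We have $\psi(0)=\psi'(0)=0$. The $q$-th derivative of $\log\varphi$ is a sum of $O(1)$ terms $\pm\prod_j(\varphi^{(l_j)}/\varphi)$ with $\sum_jl_j=q$. Since $|\varphi^{(l)}|\le(\mathbb E|\xi|^q)^{l/q}$, (6) gives $|\psi^{(q)}|\lesssim\beta\tau^q$.

By Taylor's theorem, $\arg\hat\phi_u(t)=tR(t)+O(\beta)$ at the $q$ points $t=l\omega$. Here $R$ is a polynomial of degree below $q$ with $R(0)=\langle e^0,u\rangle$. Its $q$-th finite difference vanishes, so
$$\sum_{l=1}^q(-1)^{l-1}\binom qlR(l\omega)=R(0).$$
Hence $\hat\ell(u)=R(0)+O(\beta/\omega)=\langle e^0,u\rangle+O(\beta\tau)$. ∎

### C.4 Proof of Lemma 3

Let $\mathcal G$ be the set of normal workers all of whose samples satisfy $\|\xi^0\|\le\tau$, and let $N=|\mathcal G|$. Each normal worker fails this condition independently with probability at most $\alpha$. By a Chernoff bound and (5), w.h.p. $m-N\lesssim\alpha m+d+s\lesssim\beta m$. In particular $N\ge m/2$ for small $c_0$.

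Condition on $\mathcal G$. The samples of its workers are i.i.d. from the conditional law in (6), and the $g_i$ remain independent standard Gaussians. By Fact 5, w.h.p.,
$$\Big\|\frac1m\sum_{i\notin\mathcal G}g_ig_i^\top\Big\|\lesssim\beta.\tag{7}$$

From now on, $\operatorname{avg}$ is the average over $\mathcal G$. For $i\in\mathcal G$ put
$$Y_i=\sqrt n(\bar X_i-\mu'),\qquad W_i=Z_iZ_i^\top-\tau^2g_ig_i^\top,\qquad e=\sqrt n(\mu'-\theta).$$
Then $\tilde Y_i=Y_i+e$ and $\|e-e^0\|\le2\beta\tau$. Also $\|e\|\lesssim\sqrt\beta$, so $\|e\|\le1$ for small $c_0$.

**Lemma 4.** *There is a constant $K_0\ge2$ such that the following hold w.h.p.*

1. *$\|\operatorname{avg}Y_i\|\lesssim\beta\tau$, and $\operatorname{avg}(|\langle Y_i,u\rangle|-b/\tau)_+\lesssim\beta\tau$ for all unit $u$.*
2. *$\|\operatorname{avg}W_i+\Sigma\|\lesssim\beta\tau^2$, and $\operatorname{avg}(|\langle W_i,P\rangle|-b)_+\lesssim\beta\tau^2$ for all $P\in\mathcal P_1$.*
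3. *$|\operatorname{avg}\min\{Y_i^\top PY_i,b'\}-\langle\Sigma,P\rangle|\lesssim\beta\tau^2$ for all $P\in\mathcal P_1$ and $b'\in\{b,K_0b\}$.*
4. *For all $P\in\mathcal P_k$, the set $\mathcal I(P)=\{i\in\mathcal G:\max\{Y_i^\top PY_i,\langle W_i,P\rangle\}>K_0\tau^2\}$ satisfies $|\mathcal I(P)|/N\lesssim\beta\tau^2/b$.*

Lemma 4 is proved in Section C.5. We set $K=3K_0+2$. The rest of the argument is deterministic.

*Step 1: removing little weight is harmless.* Call $a\in[0,1]^m$ *admissible* if $\operatorname{avg}(1-a_i)\lesssim\beta\tau^2/b$. For any reals $x_i$ and any $c\ge0$,
$$\operatorname{avg}(1-a_i)|x_i|\le c\operatorname{avg}(1-a_i)+\operatorname{avg}(|x_i|-c)_+ .$$
For admissible $a$, parts 1 and 2 therefore give $\|\operatorname{avg}a_iY_i\|\lesssim\beta\tau$ and $\|\operatorname{avg}a_iW_i+\Sigma\|\lesssim\beta\tau^2$. Expanding $Q_i=(Y_i+e)(Y_i+e)^\top+W_i$, we obtain
$$\big\|\operatorname{avg}a_iQ_i-(\operatorname{avg}a_iY_iY_i^\top-\Sigma)\big\|\lesssim\beta\tau^2.\tag{8}$$

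*Step 2: the optimal value is small.* Let
$$\mathcal L(a,P)=\frac1m\sum_{i=1}^m\big[a_i\langle Q_i,P\rangle+K\tau^2(1-a_i)\big],$$
so that $J(a)=\max_{P\in\mathcal P_k}\mathcal L(a,P)$. By the minimax theorem, some $P^*\in\mathcal P_k$ satisfies $\min J=\min_a\mathcal L(a,P^*)$.

Let $a^0$ be the indicator of $\mathcal G\setminus\mathcal I(P^*)$. By part 4 it is admissible, and $\frac1m\sum_i(1-a^0_i)\lesssim\beta$. On its support, $Y_i^\top P^*Y_i\le K_0b$. Part 3 and (8) now give
$$\min J\le\mathcal L(a^0,P^*)\le O(\beta\tau^2).$$

*Step 3: the computed weights are admissible.* Let $a$ be the vector found by the algorithm. Then
$$\mathcal L(a,P^*)-\min_{a'}\mathcal L(a',P^*)\le J(a)-\min J\le\beta^2 .$$
The left side is a sum of $m$ nonnegative terms, one for each worker. For $i\in\mathcal G\setminus\mathcal I(P^*)$,
$$\langle Q_i,P^*\rangle\le2K_0\tau^2+2\|e\|^2+K_0\tau^2\le(K-1)\tau^2,$$
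so the $i$-th term is at least $(1-a_i)\tau^2/m$. Hence $\operatorname{avg}(1-a_i)\le|\mathcal I(P^*)|/N+2\beta^2/\tau^2\lesssim\beta\tau^2/b$, where we used $b\le1/\beta$.

*Step 4: the other workers have little effect on $U^\perp$.* Let $u\perp U$ be a unit vector. Then
$$\frac1m\sum_{i=1}^ma_iu^\top Q_iu\le\Lambda_k\Big(\frac1m\sum_ia_iQ_i\Big)\le J(a)\le O(\beta\tau^2).$$
By part 3 and admissibility,
$$\operatorname{avg}a_i\langle Y_i,u\rangle^2\ge\operatorname{avg}\min\{\langle Y_i,u\rangle^2,b\}-b\operatorname{avg}(1-a_i)\ge u^\top\Sigma u-O(\beta\tau^2).$$
By (8), $\operatorname{avg}a_iu^\top Q_iu\ge-O(\beta\tau^2)$. Subtracting, we get $\frac1m\sum_{i\notin\mathcal G}a_iu^\top Q_iu\le O(\beta\tau^2)$.

Whatever worker $i$ sends, $\tilde Y_i\tilde Y_i^\top\preceq Q_i+\tau^2g_ig_i^\top$. Together with (7), this gives
$$\frac1m\sum_{i\notin\mathcal G}a_i\langle\tilde Y_i,u\rangle^2\lesssim\beta\tau^2 .$$
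The sum has $O(\beta m)$ terms, so Cauchy–Schwarz gives $|\frac1m\sum_{i\notin\mathcal G}a_i\langle\tilde Y_i,u\rangle|\lesssim\beta\tau$.

Finally, by Step 1,
$$\frac1m\sum_{i\in\mathcal G}a_i\langle\tilde Y_i,u\rangle=O(\beta\tau)+(1-O(\beta))\langle e,u\rangle=\langle e^0,u\rangle+O(\beta\tau).$$
Adding the two sums proves the lemma. ∎

### C.5 Proof of Lemma 4

We drop the worker index and write $Y=\sum_{j\le n}\xi_j$.

**The local covariance.** Let $n'=\lfloor n/2\rfloor$ and $\zeta_j=\sqrt{n/(2n')}\,(\xi_{2j}-\xi_{2j-1})$. Then $A=\sum_{j\le n'}\zeta_j\zeta_j^\top$ and $\mathbb EA=\Sigma$. By (6), $n'\mathbb E\|\zeta\|^l\lesssim\beta\tau^l$ for $p\le l\le2q$.

We apply Fact 4 to $H_j=\zeta_j\zeta_j^\top-\mathbb E\zeta\zeta^\top$. We have $\sum_j\mathbb EH_j^2\preceq H:=n'\mathbb E\|\zeta\|^2\zeta\zeta^\top$. For a unit vector $u$, Hölder's inequality and $n'\mathbb E\langle\zeta,u\rangle^2\le2$ give
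$$(u^\top Hu)^{q/2}\le2^{q/2-1}\,n'\,\mathbb E\|\zeta\|^q\langle\zeta,u\rangle^2 .$$
Summing over an eigenbasis of $H$ gives $\operatorname{tr}H^{q/2}\lesssim\beta\tau^{q+2}\le\beta\tau^{2q}$. Also $\sum_j\mathbb E\operatorname{tr}H_j^q\lesssim n'\mathbb E\|\zeta\|^{2q}\lesssim\beta\tau^{2q}$. Hence
$$\mathbb E\|A-\Sigma\|^q\lesssim\beta\tau^{2q}.\tag{9}$$
Now $\mathbb EW=-\Sigma+\mathbb E(A-\tau^2I)_+$ and $\|\Sigma\|\le2\le\tau^2/2$. So (9) implies
$$\|\mathbb EW+\Sigma\|\le\mathbb E(\|A-\Sigma\|-\tau^2/2)_+\lesssim\beta\tau^2.\tag{10}$$

**Moments in one direction.** Fix a unit vector $u$. Let $y=\langle Y,u\rangle$ and $y'=u^\top Wu/\tau$. We claim that
$$\mathbb E|y|^l,\ \mathbb E|y'|^l\le2\cdot l!\,4^l\tau^{l-2}\quad(l\ge2),\qquad\quad\mathbb Ey^{2q},\ \mathbb E|\tau y'|^q\lesssim1+\beta\tau^{2q}.\tag{11}$$

For $y$, (6) gives $\mathbb E\cosh(y/2\tau)\le\exp(1/(2\tau^2))\le1+\tau^{-2}$. The first bound follows from $|x|^l/l!\le2(\cosh x-1)$. The second is the scalar case of Fact 4.

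For $y'$, let $E=(\tau^2I-A)_+^{1/2}$ and $v=\|\min\{A,\tau^2\}u\|$. Then
$$u^\top Wu=\langle g,(E-\tau I)u\rangle\,\langle g,(E+\tau I)u\rangle .$$
We have $\|(E+\tau I)u\|\le2\tau$. Since $\sqrt{1-x}\ge1-x$ on $[0,1]$, we also have $\|(E-\tau I)u\|\le v/\tau$. By Cauchy–Schwarz,
$$\mathbb E_g|u^\top Wu|^l\le(2v)^l\,\mathbb E\chi^{2l}\le(4v)^l\,l! .$$
The first bound follows from $v\le\tau^2$ and $\mathbb Ev^2\le\tau^2u^\top\Sigma u\le2\tau^2$. The second follows from $v\le2+\|A-\Sigma\|$ and (9).

**Parts 1 and 2.** By (11) and (5),
$$\mathbb E(2|y'|-b/\tau)_+\lesssim\frac{\mathbb E|\tau y'|^q}{\tau\,b^{q-1}}\lesssim\beta\tau,\qquad\mathbb E(2|y|-b/\tau)_+\lesssim\frac{\mathbb Ey^{2q}}{b^{q-1}}\cdot\frac{\tau^{2q-1}}{b^q}\lesssim\beta\tau .$$
Let $\mathcal N$ be a $\frac14$-net of the unit sphere with at most $9^d$ points. For each $u\in\mathcal N$ and $x\in\{y,y'\}$, apply Fact 3 to $x$ and to $(2|x|-b/\tau)_+$. By (11) and a union bound, w.h.p. all these averages are within $O(r+\tau r^2)=O(\beta\tau)$ of their means.

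The net determines norms of vectors and of symmetric matrices up to a factor $2$. By duality, the unit ball lies in $\operatorname{conv}\{\pm2u:u\in\mathcal N\}$, and $\mathcal P_1$ lies in $\operatorname{conv}\{\pm2uu^\top:u\in\mathcal N\}$. The tail averages in parts 1 and 2 are convex and even in $u$ and in $P$, respectively, so their bounds extend from the net. Together with (10), this proves both parts.

**Part 3.** Let $\psi(x)=\mathbb E\min\{x\chi^2,b'\}$, so that
$$0\le x-\psi(x)\lesssim x^q/b'^{\,q-1}.\tag{12}$$
Define
$$f_1=\min\{\langle\gamma,Y\rangle^2,b'\},\qquad f_2=\min\{\langle\gamma,Y\rangle^{2q}/b'^{\,q-1},b'\},$$
and let $x_P=Y^\top(P+I/d)Y$ and $x_0=\|Y\|^2/d$. Then
$$\mathbb E_{\nu_P}f_1=\psi(x_P),\qquad\mathbb E_{\nu_0}f_1=\psi(x_0),\qquad\mathbb E_{\nu_P}f_2\ge0.3\min\{x_P^q/b'^{\,q-1},b'\}.$$
For every $Y$,
$$\big|\min\{Y^\top PY,b'\}-\psi(x_P)+\psi(x_0)\big|\lesssim\mathbb E_{\nu_P}f_2.\tag{13}$$
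Indeed, the left side is always at most $b'$, which settles the case $x_P\ge b'$. If $x_P<b'$, the minimum equals $x_P-x_0$ and (12) applies.

By Jensen's inequality, (11) and (5), we have $\mathbb Ex_P^2\lesssim\tau^2$ and $\mathbb Ex_P^q/b'^{\,q-1}\lesssim\beta\tau^2$. The same bounds hold for $x_0\le x_P$.

Apply Fact 1 to $f_1$, $-f_1$ and $f_2$ with $B=K_0/\beta\ge b'$. Its last term is $O(r^2/\beta)=O(\beta\tau^2)$. For $\pm f_1$, its first term is at most $3\mathbb Ex_P^2/B\lesssim\beta\tau^2$. For $f_2$, we have $\mathbb E_{\nu_P}\mathbb E_Yf_2\lesssim\beta\tau^2$.

So w.h.p., for all $P\in\mathcal P_1$, the average of the right side of (13) is $O(\beta\tau^2)$. Moreover, the average of $\psi(x_P)-\psi(x_0)$ is within $O(\beta\tau^2)$ of its mean. By (12), that mean is $\langle\Sigma,P\rangle+O(\beta\tau^2)$. This proves part 3 for any constant $K_0\ge2$.

**Part 4.** First suppose $b=\tau^2$. We have
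$$b\,\mathbf 1\{x>K_0b\}\le\min\{x,K_0b\}-\min\{x,b\}\le(x-b)_+ ,$$
so the claim follows from parts 2 and 3.

Now suppose $b=\beta^{-1/2}$. We must show that $|\mathcal I(P)|/N\lesssim\beta^{3/2}\tau^2$. Since $\langle W,P\rangle\le Z^\top PZ$, it suffices to count the workers with $R_i^\top PR_i>K_0\tau^2$, for $R=Y$ and for $R=Z$.

We first show that there is a constant $C_1\ge3$ such that every fixed projection $\Pi$ of rank at most $k$ satisfies
$$\mathbb P(\|\Pi R\|>C_1\tau\sqrt k)\lesssim\beta^2.\tag{14}$$
Given the data, $Z$ is Gaussian with covariance at most $\tau^2I$. So (14) holds for $Z$ by Gaussian concentration and $\exp(-2k)\le\beta^2$.

For $Y$, call $\xi_j$ *large* if $\|\xi_j\|>\tau/k$, and *small* otherwise.

- By (6), the expected number of large terms is $O(\beta k^p)$. Three or more occur with probability $O(\beta^3k^{3p})=O(\beta^2)$. Otherwise the large terms contribute at most $4\tau$.
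- The sum of the small terms has a mean of norm at most $n\mathbb E[\|\xi\|\mathbf 1\{\xi\text{ large}\}]\lesssim\beta k^{p-1}\tau\lesssim\tau$.
- Apply Fact 3 at level $4k$ on a $\frac12$-net, of size at most $5^k$, of the unit sphere in the range of $\Pi$. The projected centered sum of the small terms then has norm $O(\sqrt k+\tau)$, except with probability $2\cdot5^k\exp(-4k)\le2\beta^2$.

This proves (14).

For a $d\times k$ matrix $\Gamma$, let $\Pi_\Gamma$ be the projection onto its column span. Define $f(\Gamma,R)=\mathbf 1\{\|\Pi_\Gamma R\|>C_1\tau\sqrt k\}$. Apply Fact 1 with $B=1$, prior $\nu_0^{\otimes k}$ and posteriors $\nu_P^{\otimes k}$, whose divergence from the prior is at most $kd/2$. By (14), w.h.p., for all $P\in\mathcal P_k$,
$$\operatorname{avg}\mathbb E_{\Gamma\sim\nu_P^{\otimes k}}f(\Gamma,R_i)\lesssim\beta^2+kr^2\lesssim k\beta^2\tau^2\lesssim\beta^{3/2}\tau^2.\tag{15}$$

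Suppose that $R^\top PR>K_0\tau^2$ and $\Gamma\sim\nu_P^{\otimes k}$. Then $\|\Gamma^\top R\|^2$ is $R^\top(P+I/d)R$ times a chi-square variable with $k$ degrees of freedom. By the Paley–Zygmund inequality, it exceeds $K_0\tau^2k/2$ with probability at least $1/12$.

Since $k<d$, we have $\|P+I/d\|\le2/k$, and Fact 5 gives $\mathbb E\|\Gamma\|\le2\sqrt2<3$. So $\|\Gamma\|>72$ with probability at most $1/24$. Take $K_0=2(72C_1)^2$. With probability at least $1/24$,
$$\|\Pi_\Gamma R\|\ge\|\Gamma^\top R\|/\|\Gamma\|>C_1\tau\sqrt k .$$
Thus every worker being counted has $\mathbb E_\Gamma f(\Gamma,R_i)\ge1/24$, and (15) proves part 4. ∎

## D Proof of Theorem 4

In all the instances below, $w^*=\mathbb Ez/\lambda_F$ and the gradient noise is $\mathbb Ez-z$. It suffices to treat each term of $\Delta(0)$ separately. Let $\sigma'=\sigma/(\mathbb E|\chi|^p)^{1/p}$. By the conditions on $M$, the distributions $N(\mu,\sigma'^2I)$ satisfy Assumptions 2 and 3.

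The term $\sigma\sqrt{d/(nm)}$ is the classical minimax bound for a Gaussian mean with $nm$ samples. It needs no Byzantine workers.

For the other two terms, let $\alpha'=\alpha/8$. Suppose two distributions satisfy $\mathrm{TV}(\mathcal D_0^{\otimes n},\mathcal D_1^{\otimes n})\le\alpha'$. Then there are distributions $\mathcal E_0,\mathcal E_1$ with
$$(1-\alpha')\mathcal D_0^{\otimes n}+\alpha'\mathcal E_0=(1-\alpha')\mathcal D_1^{\otimes n}+\alpha'\mathcal E_1$$
(Chen, Gao and Ren, 2018). Under hypothesis $j$, make each worker Byzantine independently with probability $\alpha'$. A Byzantine worker follows the protocol on data drawn from $\mathcal E_j$.

The output has the same law under both hypotheses. Under one of them, its error is therefore at least $\|\mathbb E_{\mathcal D_0}z-\mathbb E_{\mathcal D_1}z\|/(2\lambda_F)$ with probability at least $1/2$. By Markov's inequality, $\mathbb P(|\mathcal B|>\alpha m)\le1/8$. So for some fixed $\mathcal B$ with $|\mathcal B|\le\alpha m$, this error occurs with probability at least $3/8$.

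For the term $\sigma\alpha/\sqrt n$, take two Gaussians with covariance $\sigma'^2I$, one centered and one with a mean of norm $\sigma'\alpha/(4\sqrt n)$. Pinsker's inequality gives the required total variation bound.

For the last term, let $\pi=\alpha'/n$ and $R=\min\{\sigma\pi^{-1/2},\frac12M\pi^{-1/p}\}$. Let $\mathcal D_0$ be the point mass at $0$, and let $\mathcal D_1$ move mass $\pi$ to a point of norm $R$. Both satisfy Assumptions 2 and 3. Their $n$-fold products are within $n\pi=\alpha'$ in total variation, and their means differ by
$$\pi R\gtrsim\min\big\{\sigma\sqrt{\alpha/n},\,M(\alpha/n)^{1-1/p}\big\}.\qquad∎$$
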